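# Local Linear Attention Is Worth Θ(d) Softmax Layers: A Tight Depth–Width Trade-off for Test-Time Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Linear Attention (LLA) replaces the weighted average of Softmax Attention by a weighted linear fit, at the price of one linear solve per query. Its advantage has been analyzed against a single softmax or linear head. This leaves open whether a few stacked layers of the cheaper mechanisms can compute the same function. We show that they cannot. First, a causal network with $L$ layers of attention width $m$ that exactly computes one LLA head of dimension $d$ must have $Lm=\Omega(d^2)$, at a context length $n$ polynomial in $d$. The bound is unconditional and tight. It allows arbitrary piecewise smooth token-wise maps, and recurrent layers whose state is a constant fraction of the KV cache. At width $\Theta(d)$ it gives a depth lower bound of $\Omega(n^{1/4})$. Next, below the same threshold, networks built from standard operations have error at least $n^{-O(L^2)}$ with constant probability under an explicit input distribution. Finally, local polynomial attention of degree $p$ costs $\Theta(d^{2p})$, so raising the degree of the local fit produces a strict hierarchy of attention mechanisms.

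## 1 Introduction

The test-time regression framework (Wang et al., 2025) reads an attention layer as an estimator fitted to past key-value pairs. Linear Attention fits one linear model for all queries, and Softmax Attention fits a constant near each query. Zuo et al. (2025) introduced Local Linear Attention (LLA), which fits a linear model near each query, and proved better regression rates for it. Each query now has its own linear system. Their FlashLLA algorithm solves it by conjugate gradients (CG), using up to $d$ extra passes over the KV cache.

Zuo et al. ask how to reduce this cost, and suggest combining Softmax Attention with a recurrent model such as DeltaNet or Mamba. They also argue informally that LLA adds only constant circuit depth to Softmax Attention. A comparison of single estimators cannot settle either point, because a deep network can spread a solve over its layers and tokens. We therefore ask: *how many layers of softmax and linear attention does it take to compute one layer of LLA?*

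At comparable width, the answer is $\Theta(d)$. We prove three results.

- Computing one LLA head exactly requires depth times attention width $\Omega(d^2)$, unless the network has a recurrent state of size $\Omega(nd)$ (Theorem 2.1). Both thresholds are attained. In particular, exact CG makes the optimal number of passes up to a constant factor.
- Networks built from standard operations need depth $\Omega(\min\{d^2/m,\sqrt{\log(1/\varepsilon)/\log n}\})$ to reach accuracy $\varepsilon$ (Theorem 2.2). At any constant depth, inverse-polynomial accuracy already forces width $\Omega(d^2)$.
- For local polynomials of degree $p$ the exact threshold is $\Theta(d^{2p})$ (Theorem 2.3). For $p\ge2$, one head of degree $p$ is worth $\Omega(d^2)$ heads of degree $p-1$, however these are arranged.

### 1.1 Related Works

**Attention as a Regression Solver.** MesaNet (von Oswald et al., 2025) solves a global ridge problem from a recurrent state. Parallax (Zuo et al., 2026) replaces the solver of LLA by a learned projection. Our lower bounds allow both as layers.

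**In-Context Learning by Optimization.** Transformers can run gradient descent (von Oswald et al., 2023). They can also run Newton iterations, which solve a well-conditioned global least-squares problem in $O(\log\log(1/\varepsilon))$ layers (Fu et al., 2024; Giannou et al., 2024). Ching et al. (2026) implement local polynomial regression in fixed dimension. We show that in growing dimension, a causal network of width $O(d)$ cannot achieve the Newton rate for local regression.

**Lower Bounds for Transformers.** Sanford et al. (2023) prove communication lower bounds for one layer. Merrill and Sabharwal (2023) obtain limitations of constant-depth models under complexity assumptions. Chen, Peng and Wu (2024) prove an unconditional bound of $n^{2^{-4L}}$ on width times precision for causal transformers, which is meaningful up to about $\log\log n$ layers. We use their observation that earlier tokens cannot remember what later tokens ask them. Dooley et al. (2026) bound the VC dimension of real-valued transformers of fixed size.

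To our knowledge, no earlier result forces polynomially many layers when the attention width is at least the token dimension and the token-wise maps have unlimited size. Our inputs are real, whereas those of Chen, Peng and Wu are discrete, so neither result contains the other.

**Communication over the Reals.** Abelson (1980) bounds smooth two-party communication by the rank of a mixed Hessian; see Blanc et al. (2026) for recent developments. For one entry of $(A+B)^{-1}$, with $D\times D$ matrices, this rank is only $O(D)$. Luo and Tsitsiklis (1993) prove an $\Omega(D^2)$ bound for that function for a restricted class of protocols. This is the closest precedent for our argument.

A two-party bound does not limit depth in our setting, since $D$ tokens can exchange $D^2$ numbers in a single layer. We use the three-stage layout of the multiphase problem of Pătraşcu (2010), and prove a bound that survives advice depending on both inputs. Frandsen et al. (2001) give related bounds for dynamic algebraic problems, where memory is read at discrete addresses and not through real-valued queries.

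### 1.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Pi_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$. The space of symmetric $D\times D$ matrices is $\mathrm{Sym}_D$. The derivative in direction $\xi$ is $\partial_\xi$. *Smooth* means $C^\infty$ on an open set containing the arguments that occur.

## 2 Beyond Stacks of Softmax and Linear Attention

We first define LLA and the competing networks. We then state the lower bounds and extend them to higher degree.

### 2.1 Local Linear Attention and Causal Networks

**Formulation.** The input is a sequence of tokens $(q_j,k_j,v_j)\in\mathbb R^{3d}$, $j\le n$. Fix a bandwidth $h>0$ and a ridge penalty $\lambda>0$. Put $w_j=\exp(q_n^\top k_j/h)$, $\phi_j=(1,k_j-q_n)$ and $\Lambda=\mathrm{diag}(0,\lambda I)$, and let $e_0$ select the intercept. The LLA output at position $n$ is

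$$
o_n=\sum_{j\le n}w_jv_j\,\phi_j^\top\Gamma^{-1}e_0,\qquad \Gamma=\Lambda+\sum_{j\le n}w_j\phi_j\phi_j^\top. \tag{1}
$$

Block inversion turns this into the formula of Zuo et al. (2025, Section 2.3).

**Causal Networks.** Position $i$ carries a hidden state $s_i$, initially its token. Each of $L\ge1$ layers computes

$$
u_i=Q_i(s_i)\in\mathbb R^m,\qquad a_i=\sum_{j\le i}\Phi_{ij}(u_i,s_j)\in\mathbb R^m,\qquad \sigma_i=R_i(\sigma_{i-1},s_i), \tag{2}
$$

and then replaces $s_i$ by $U_i(s_i,a_i,\sigma_i)$. The initial state $\sigma_0$ is fixed, and the output is the final $s_n$. We call $m$ the *attention width*. The *recurrent size* $S$ is the sum of $\dim\sigma_i$ over the layers.

The hidden dimension is unrestricted. The maps are arbitrary smooth functions, and may depend on the layer and on $n$. We also allow *branching*: each map used by position $i$ may be picked from a countable list, by any rule that depends on tokens $1,\dots,i$.

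Branching covers ReLU, expert routing, and hard or top-$k$ attention. A layer with $H$ softmax heads of dimension $d_h$ has $m=H(d_h+1)$, counting the normalizers. A Parallax head has $m=2d+2$. Linear Attention, DeltaNet, Mamba and MesaNet are instances of the recurrence.

### 2.2 The Cost of One Local Linear Head

**Exact Computation.** Our main result needs no assumption on the weights or on the size of the token-wise maps.

**Theorem 2.1.** *Let $d\ge64$, $n\ge12d^2m^2$ and $h,\lambda>0$. If a causal network computes the first coordinate of $o_n$ on all inputs, then*

$$
Lm>\frac{d^2}{200}\qquad\text{or}\qquad S>\frac{nd}{200}.
$$

Take $m=\Theta(d)$, $n=12d^2m^2$ and $S\le nd/200$. Then $L=\Omega(d)=\Omega(n^{1/4})$.

Suppose the network output is real analytic, as it is with softmax, GELU and regularized RMSNorm. By the identity theorem, a network below both thresholds then differs from LLA at almost every input.

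**Approximate Computation.** A quantitative bound needs some control of the maps. Call a network *$\gamma$-standard* on a set of inputs if the following hold.

1. The recurrences are affine in the state: $R_i(\sigma,s)=P_i(s)\sigma+b_i(s)$.
2. Each of $Q_i,\Phi_{ij},P_i,b_i,U_i$ is a fixed circuit of depth at most $\gamma$ with at most $n^\gamma$ wires. Its gates are affine maps, products of two numbers, matrix inverses, $\exp$, $\mathrm{erf}$, square roots and ReLU.
3. On these inputs, arguments of $\exp$ and $\mathrm{erf}$ have magnitude at most $n^\gamma$, and arguments of square roots are at least $2^{-n^\gamma}$. All constants and computed values have magnitude at most $2^{n^\gamma}$.

These gates express softmax, normalization, the usual feed-forward blocks, the gated delta rule and the exact MesaNet solve.

**Theorem 2.2.** *For every $\gamma$ there is $C$ with the following property. Let $d\ge C$, $n\ge12d^2m^2$ and $h,\lambda\in[1/n,n]$. There is an explicit distribution on inputs with entries in $[-n^3,n^3]$ such that every network that is $\gamma$-standard on its support, with $Lm\le d^2/200$ and $S\le nd/200$, misses the first coordinate of $o_n$ by at least*

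$$
n^{-CL^2}
$$

*with probability at least $1/3$.*

**Why Locality Makes the Solve Sequential.** The hard input has three parts. A long prefix stores matrices $A_1,\dots,A_K$ in different regions of key space. A short middle block adds a matrix $B$ to all of these local regressions. The last token selects a region $c$, and the LLA output reveals $e^\top(A_c+B)^{-1}e$ for a fixed unit vector $e$.

With one global regression, the middle tokens could fetch the matrix and share the solve. Here they do not know $c$. We show that, to third order, what they fetch says little about a typical $A_c$. The work therefore falls on the last token.

Let $r=(A_c+B)^{-1}e$. We track how many directions of $r$ each block can still change without changing the messages sent so far. If one block can change more than half of them, then so can the other, unless $\Omega(d^2)$ numbers have been exchanged. Each message restricts only its sender, so both blocks keep this freedom to the end. The output then cannot be correct.

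Appendix A proves this communication bound. Appendices B and C derive Theorems 2.1 and 2.2.

### 2.3 Local Polynomial Attention

Define *attention of degree $p$* by (1), with $\phi_j$ listing all monomials of degree at most $p$ in $k_j-q_n$. Degree $0$ is Softmax Attention and degree $1$ is LLA.

**Theorem 2.3.** *For every $p\ge1$ there is $C_p$ such that the following holds for $d\ge C_p$, $n\ge C_pd^{4p}m^2$ and $h,\lambda>0$. A causal network that computes attention of degree $p$ on all inputs has $Lm>d^{2p}/C_p$ or $S>n/C_p$.*

The proof is in Appendix D. For $p\ge2$, a head of degree $p-1$ and dimension $d$ is one layer of the form (2) with $m=O_p(d^{2p-2})$. Any arrangement of such heads can be run one head per layer. Hence $\Omega_p(d^2)$ of them are needed to compute one head of degree $p$, at polynomial context length.

## 3 Matching Algorithms

**Collecting Moments with Softmax Heads.** Ordinary softmax heads attain the trade-off at every width from $d$ upward.

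**Proposition 3.1.** *For $p\ge1$ and $m\ge d\ge2$, attention of degree $p$ is computed exactly by a causal network with $S=0$, one softmax head per layer, and $L=O_p(1+d^{2p}/m)$.*

*Proof.* Give token $j$ the following $O_p(d^{2p})$ features:

- the monomials of degree at most $2p$ in $k_j$;
- the products of a coordinate of $v_j$ with a monomial of degree at most $p$ in $k_j$;
- the vector $\mathbf 1\{j=1\}(1,k_j)$.

Each layer uses the scores $q_i^\top k_j/h$, averages $m-1$ features, and stores the result. The last group of features reveals $k_1$ and $w_1/\sum_jw_j$, hence $\sum_jw_j$. Expanding $\phi_j$ in monomials of $k_j$ now gives both sums in (1). A final token-wise map solves the system. ∎

**Optimality of Conjugate Gradients.** For LLA, one product of $\Gamma$ with a search direction is a layer with $m=2d+1$. Running CG as in FlashLLA therefore computes (1) in $d+2$ layers with hidden dimension $O(d)$.

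Conversely, a pass that accumulates $O(d)$ numbers per query, from terms that depend on $O(d)$ numbers of that query, is a layer of width $O(d)$. By Theorem 2.1, any exact kernel of this type needs $\Omega(d)$ passes on long contexts. A preconditioner kept in a recurrent state of size $o(nd)$ does not change this.

**The Recurrent Threshold.** A state of size $2nd$ holds the whole KV cache, and one layer then suffices. The second threshold in Theorem 2.1 is thus also tight up to a constant.

## 4 Limitations and Future Directions

**Constant Accuracy.** The error bound in Theorem 2.2 decays with depth. It does not exclude a few CG steps, or a learned probe, giving an approximation good enough for language modeling. We do not know whether $L^2$ in the exponent can be replaced by $L$.

**Real Arithmetic.** The proofs differentiate the network. They do not give polynomial depth bounds on a finite alphabet.

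**Context Length.** The bounds are asymptotic, and $12d^2m^2$ exceeds current context lengths. Restricting LLA to fewer coordinates gives $L=\Omega(\min\{d^2/m,\,n/m^3\})$ for every $n$ when $S=0$. The true trade-off for short contexts remains open.

## A Appendix: Smooth Communication with Advice

Let $\mathbb S\subseteq\mathrm{Sym}_D$ be a linear subspace. For $u,v\in\mathbb R^D$ put $u\circ v=\Pi_{\mathbb S}(uv^\top)$. Then $u\circ v=v\circ u$, and $\langle u\circ v,X\rangle=u^\top Xv$ for $X\in\mathbb S$.

**Assumption A.1.** *For some $\mu\in(0,1]$ we have $|u\circ v|^2\ge\mu|u|^2|v|^2$ for all $u,v$.*

For $\mathbb S=\mathrm{Sym}_D$ this holds with $\mu=1/2$, since $|u\circ v|^2=(|u|^2|v|^2+(u^\top v)^2)/2$.

Alice holds $x=(A_1,\dots,A_K)\in\mathbb S^K$ and Bob holds $y=B\in\mathbb S$. The point $z=(x,y)$ ranges over an open set $\Omega$ on which every $H_c=A_c+B$ is invertible. For a fixed unit vector $e$, the targets are

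$$
f_c(z)=e^\top H_c^{-1}e,\qquad c=1,\dots,K.
$$

**Definition A.1.** An *$(L,m)$-protocol* has a smooth vector-valued *advice* $Z(x,y)$ that does not depend on $c$. For each $c$ it has $T=2L+1$ messages

$$
\tau_t=\beta_t(y,Z,\tau_{<t})\quad(t\text{ odd}),\qquad \tau_t=\alpha_t(x,\tau_{<t})\quad(t\text{ even}).
$$

The maps $\alpha_t,\beta_t$ are smooth and may depend on $c$. The first $2L$ messages lie in $\mathbb R^m$. The last is the scalar output $F_c$.

### A.1 What the Messages Reveal

At each point define the following spaces. The spans run over all coordinates of the vector-valued functions, and the gradients are those of the composite functions of $(x,y)$.

$$
\mathcal U_k=\mathrm{span}\{\nabla_x\partial_y^{\,\omega}Z:|\omega|\le k\},\qquad
\mathcal A_t=\mathcal U_1+\mathrm{span}\{\nabla_x\tau_{\le t}\},\qquad
\mathcal B_t=\mathrm{span}\{\nabla_y\tau_{\le t}\}.
$$

Here $\omega$ is a multi-index. The spaces $\mathcal A_t\subseteq\mathbb S^K$ and $\mathcal B_t\subseteq\mathbb S$ depend on $c$, but $\mathcal U_k$ does not.

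A point is *regular* if the dimensions of all $\mathcal A_t$ and $\mathcal B_t$, for all $c$, are constant near it. Regular points form a dense open set. A *section* of $\mathcal A_t$ is a smooth local vector field whose value lies in $\mathcal A_t$ at each point, and likewise for $\mathcal B_t$.

**Lemma A.1.** *The following hold, with (b) and (c) at regular points.*

*(a) $\mathcal A_t=\mathcal A_{t-1}$ for odd $t$, and $\mathcal B_t=\mathcal B_{t-1}$ for even $t$. Hence $\dim\mathcal A_t\le\dim\mathcal U_1+Lm$ and $\dim\mathcal B_t\le Lm+1$.*

*(b) If $\eta\perp\mathcal B_t$ is a $y$-direction, then $\partial_\eta$ of any section of $\mathcal A_t$ lies in $\mathcal A_t+\mathcal U_2$.*

*(c) If $\xi\perp\mathcal A_t$ is an $x$-direction, then $\partial_\xi$ of any section of $\mathcal B_t$ lies in $\mathcal B_t$.*

*Proof.* A message of Bob depends on $x$ only through $Z$ and earlier messages. A message of Alice depends on $y$ only through earlier messages. The chain rule gives (a).

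Write $\nabla_1,\nabla_2$ for gradients in the first and second arguments. Coordinate by coordinate, the chain rule also gives

$$
\nabla_x\tau_t\equiv\nabla_1\alpha_t \pmod{\mathcal A_{t-1}}\quad(t\text{ even}),
$$

$$
\nabla_y\tau_t\equiv\nabla_1\beta_t+(\partial_yZ)^\top\nabla_2\beta_t\pmod{\mathcal B_{t-1}}\quad(t\text{ odd}).
$$

So $\mathcal A_t$ is spanned by the generators of $\mathcal U_1$ together with smooth functions of $(x,\tau_{\le t})$. Similarly, $\mathcal B_t$ is spanned by smooth functions of $(y,Z,\partial_yZ,\tau_{\le t})$. Near a regular point, every section is a combination of these generators with smooth coefficients. By the product rule, it suffices to differentiate the generators.

If $\eta\perp\mathcal B_t$, then $\partial_\eta\tau_{\le t}=0$ at the point, so functions of $(x,\tau_{\le t})$ have zero derivative. The generators of $\mathcal U_1$ have derivatives in $\mathcal U_2$. This proves (b).

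If $\xi\perp\mathcal A_t$, then $\partial_\xi$ annihilates $y$, $Z$, $\partial_yZ$ and $\tau_{\le t}$ at the point. This proves (c). ∎

### A.2 Point-wise Error Estimation

Fix $c$, and write $H=H_c$ and $r=H^{-1}e$. Let $\iota:\mathbb S\to\mathbb S^K$ be the inclusion of block $c$, and let $\Pi_c$ project onto that block. For an $x$-direction $\xi$ and a $y$-direction $\eta$,

$$
\partial_\xi r=-H^{-1}\xi_cr,\qquad \partial_\eta r=-H^{-1}\eta r,\qquad \nabla_yf_c=-r\circ r. \tag{3}
$$

Define linear maps on $\mathbb R^D$ by

$$
G_t^xu=\Pi_{\mathcal A_t^\perp}\iota(u\circ r),\qquad G_t^yu=\Pi_{\mathcal B_t^\perp}(u\circ r).
$$

They vary smoothly near a regular point. Call such a map *$\delta$-wide* if more than $D/2$ of its $D$ singular values exceed $\delta$. Put

$$
E_\delta(G)=\delta\,G(\delta^2I+G^\top G)^{-1},\qquad\text{so that}\quad\|E_\delta(G)\|\le\tfrac12.
$$

**Assumption A.2.** *Let $M,\kappa\ge1$ and $\theta=\mu/(4M\kappa)$. At a regular point $z$, and for the index $c$:*

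*(i) $Lm+D+1+\mathrm{tr}(\Pi_{\mathcal U_2}\Pi_c)<\mu D^2/8$;*

*(ii) $\|H\|\le\kappa$;*

*(iii) $\|\partial_\zeta E_{\theta^j}(G)\|\le M|\zeta|$ for every direction $\zeta$, every $1\le j\le T+2$, and every $G\in\{G_t^x,G_t^y:0\le t\le T\}$.*

The next lemma is the central step.

**Lemma A.2.** *Under Assumptions A.1 and A.2, let $1\le j\le T+1$. If one of $G_t^x,G_t^y$ is $\theta^j$-wide at $z$, then the other is $\theta^{j+1}$-wide at $z$.*

*Proof.* Put $\delta=\theta^{j+1}$. Suppose that $G_t^y$ is $\theta^j$-wide and that $G=G_t^x$ is not $\delta$-wide. Let $\mathcal R$ be spanned by the right singular vectors of $G_t^y$ with singular values above $\theta^j$. Let $\mathcal P$ be spanned by those of $G$ with singular values at most $\delta$. Both spaces have dimension at least $D/2$.

*Step 1: Bob can move $r$.* For $\eta\perp\mathcal B_t$ we have $(G_t^y)^\top\eta=\eta r$. Given a unit vector $v\in H^{-1}\mathcal R$, solve $(G_t^y)^\top\eta=-Hv$ in the range of $G_t^y$. By (3), this gives

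$$
\eta\perp\mathcal B_t,\qquad\partial_\eta r=v,\qquad|\eta|\le\kappa\theta^{-j}. \tag{4}
$$

*Step 2: differentiate an approximate kernel vector.* Take a unit vector $u\in\mathcal P$. Put $\tilde u=(I+\delta^{-2}G^\top G)u$, with $G$ evaluated at $z$, so that $|\tilde u|\le2$. Extend $u$ to nearby points as $(I+\delta^{-2}G^\top G)^{-1}\tilde u$. Then $Gu=\delta E_\delta(G)\tilde u$ near $z$, and at $z$ we get

$$
|\partial_\eta(Gu)|\le2\delta M\kappa\theta^{-j}=\mu/2.
$$

The field $\iota(u\circ r)-Gu$ is a section of $\mathcal A_t$. By Lemma A.1(b),

$$
\iota(u\circ v)+\iota(\partial_\eta u\circ r)-\partial_\eta(Gu)\in\mathcal A_t+\mathcal U_2.
$$

Thus $\iota(u\circ v)$ is within $\mu/2$ of the space

$$
\mathcal V=\mathcal A_t+\mathcal U_2+\iota(\mathbb R^D\circ r),
$$

which depends on neither $u$ nor $v$. Assumption A.1 gives $|\Pi_{\mathcal V}\iota(u\circ v)|^2\ge\mu-\mu^2/4\ge\mu/2$.

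*Step 3: count dimensions.* Let $u$, $v$ and $X$ run over orthonormal bases of $\mathcal P$, $H^{-1}\mathcal R$ and $\mathcal V$. Bessel's inequality gives

$$
\frac{\mu D^2}{8}\le\sum_{u,v}|\Pi_{\mathcal V}\iota(u\circ v)|^2=\sum_X\sum_{u,v}(u^\top X_cv)^2\le\sum_X|X_c|^2.
$$

Choose the basis of $\mathcal V$ to extend one of $\mathcal U_2$. Since $\mathcal U_1\subseteq\mathcal U_2$, Lemma A.1(a) shows that at most $Lm+D$ vectors are added. The last sum is therefore at most $\mathrm{tr}(\Pi_{\mathcal U_2}\Pi_c)+Lm+D$. This contradicts (i).

For the other implication, exchange the two maps. For $\xi\perp\mathcal A_t$ we have $(G_t^x)^\top\xi=\xi_cr$, so Step 1 gives

$$
\xi\perp\mathcal A_t,\qquad\partial_\xi r=v,\qquad|\xi|\le\kappa\theta^{-j}. \tag{5}
$$

Step 2, with Lemma A.1(c), places $u\circ v$ within $\mu/2$ of $\mathcal V=\mathcal B_t+\mathbb R^D\circ r$. Step 3 gives $\mu D^2/8\le\dim\mathcal V\le Lm+1+D$, again contradicting (i). ∎

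**Lemma A.3.** *Under Assumptions A.1 and A.2,*

$$
\|\partial_x\partial_y(F_c-f_c)(z)\|\ge\theta^{4L+6}.
$$

*Proof.* Since $\mathcal B_0=0$, every singular value of $G_0^y$ is at least $\sqrt\mu\,|r|\ge\sqrt\mu/\kappa>\theta$. By Lemma A.2, $G_0^x$ is $\theta^2$-wide.

For odd $t$ we have $G_t^x=G_{t-1}^x$, and for even $t$ we have $G_t^y=G_{t-1}^y$. Applying Lemma A.2 once per message shows that $G_t^y$ is $\theta^{t+2}$-wide for odd $t$, and that $G_t^x$ is $\theta^{t+2}$-wide for even $t$. In particular, $G_T^x$ is $\theta^{T+1}$-wide and $G_T^y$ is $\theta^{T+2}$-wide.

Let $\mathcal R^x$ and $\mathcal R^y$ be the corresponding spans of right singular vectors. Each has dimension above $D/2$, so there is a unit vector $v\in H^{-1}\mathcal R^x\cap\mathcal R^y$. Choose $\xi$ as in (5), with $t=T$ and $j=T+1$.

The gradient $\nabla_yF_c$ is a section of $\mathcal B_T$, so $\partial_\xi\nabla_yF_c\in\mathcal B_T$. By (3), $\partial_\xi\nabla_yf_c=-2\,v\circ r$. Projecting onto $\mathcal B_T^\perp$ gives

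$$
|\partial_\xi\nabla_y(F_c-f_c)|\ge2|G_T^yv|\ge2\theta^{T+2}.
$$

Now divide by $|\xi|\le\kappa\theta^{-T-1}$, and use $\theta\le1/\kappa$ and $2T+4=4L+6$. ∎

### A.3 Exact Protocols

**Lemma A.4.** *Under Assumption A.1, suppose that throughout $\Omega$*

$$
Lm+D+1+\frac{\dim\mathcal U_2}{K}<\frac{\mu D^2}{8}.
$$

*Then there is no nonempty open set on which $F_c=f_c$ for all $c$.*

*Proof.* In such a set, choose a regular point near which all the maps $G_t^x,G_t^y$, for all $c$, have constant rank. For each such map $G$ the projector $\Pi_{\ker G}$ is smooth there, and

$$
E_\delta(G)=\delta\,G(\delta^2I+G^\top G+\Pi_{\ker G})^{-1}.
$$

The right side is jointly smooth in the point and in $\delta\in[0,1]$. So one finite $M$ gives Assumption A.2(iii) for all thresholds.

Since $\sum_c\mathrm{tr}(\Pi_{\mathcal U_2}\Pi_c)=\dim\mathcal U_2$, some $c$ satisfies (i). Condition (ii) holds for large $\kappa$. By Lemma A.3, $F_c-f_c$ has a nonzero second derivative, which is a contradiction. ∎

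## B Appendix: Proof of Theorem 2.1

### B.1 From Networks to Protocols

**Lemma B.1.** *Let the input consist of a prefix depending smoothly on $x$, then $J$ middle tokens depending smoothly on $y$, then a last token depending only on $c$. Consider a network without branching, except that the maps used by position $n$ may depend on $c$. Any smooth scalar function of its output, possibly depending on $c$, is the output of an $(L,m)$-protocol with*

$$
\dim\mathcal U_2\le S+3JLm^3.
$$

*Proof.* All hidden states of the prefix depend only on $x$. Let $\sigma(x)\in\mathbb R^S$ collect the recurrent states at the end of the prefix. For a later position $i$ and a layer $\ell$, let $g_{\ell i}(x,u)\in\mathbb R^m$ be the contribution of the prefix to the sum in (2) when the query is $u$. Let $u_{\ell i}(x,y)$ be the actual query.

The advice $Z$ consists of $\sigma(x)$ and the answers $g_{\ell i}(x,u_{\ell i})$ for all layers and all middle positions. By causality, it does not depend on $c$. Every middle state is a smooth function of $(y,Z)$.

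In each layer Bob sends the query of the last token, and Alice returns the contribution of the prefix. Bob adds the remaining terms and updates the last token. After $L$ layers he knows the output.

To bound the dimension, fix $z_0=(x_0,y_0)$. Let $\mathcal W$ be spanned by the coordinate gradients

$$
\nabla_x\sigma(x_0),\qquad(\nabla_x\partial_u^{\,\omega}g_{\ell i})(x_0,u_{\ell i}(z_0)),\quad|\omega|\le2,
$$

over all layers and middle positions. Then $\dim\mathcal W\le S+JLm\binom{m+2}{2}\le S+3JLm^3$.

Take $\xi\perp\mathcal W$. We claim that $\partial_\xi Z(x_0,y)=O(|y-y_0|^3)$. For the component $\sigma$ the derivative is zero. For the answers we use induction on the layer. The query $u_{\ell i}$ is a smooth function of $y$, $\sigma$ and earlier answers, so $\partial_\xi u_{\ell i}=O(|y-y_0|^3)$. Moreover,

$$
\partial_\xi\big[g_{\ell i}(x,u_{\ell i})\big]=(\partial_\xi g_{\ell i})(x_0,u_{\ell i}(x_0,y))+(\partial_ug_{\ell i})\,\partial_\xi u_{\ell i}.
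$$

The function $u\mapsto(\partial_\xi g_{\ell i})(x_0,u)$ vanishes at $u_{\ell i}(z_0)$ together with its first two derivatives. Both terms are therefore $O(|y-y_0|^3)$, which proves the claim.

It follows that $\xi\perp\mathcal U_2$ at $z_0$. Hence $\mathcal U_2\subseteq\mathcal W$. ∎

### B.2 The Hard Inputs

Let $D=d-3$ and $K=\lfloor(n-1)/(2D)\rfloor-1$. Since $n\ge12d^2$, we have $K\ge n/(2d)$. Write a key as an *address* in $\mathbb R^3$ followed by a *payload* in $\mathbb R^D$. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$, and put $e=e_1$.

For symmetric matrices $X_1,\dots,X_K,Y$ and an index $c$, form the following sequence.

- **Prefix.** For each $b\le K$ and $l\le D$, include the two keys $((2b,-b^2,-1),\pm X_be_l)$. Pad with zero tokens to length $n-2D-1$.
- **Middle.** Include the $2D$ keys $(0,\pm Ye_l)$.
- **Last token.** With $q'=2h(c,1,c^2)$, use the query $(q',0)$, the key $(q',e)$ and the value $(1,0,\dots,0)$.

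All other queries and values are zero. Tokens in group $b$ receive weight $W_{cb}=\exp(-2(c-b)^2)$. Middle and padding tokens receive weight $1$. The last token receives weight $\bar w_c=\exp(|q'|^2/h)\ge1$. Set

$$
A_c=\lambda I+2\sum_bW_{cb}X_b^2,\qquad B=2Y^2.
$$

Take orthonormal coordinates on each copy of $\mathbb S=\mathrm{Sym}_D$. Let $\Omega$ be the open cube of half-side $1/(4D)$ in the variables $(A_1,\dots,A_K,B)$, centered at the point given by $X_b=Y=I$. Each matrix moves by at most $1/4$ in norm on $\Omega$.

The off-diagonal row sums of $W$ are below $0.28$. So $W$ is invertible, and $W^{-1}$ has absolute row sums below $2$. Thus $X_b^2$ and $Y^2$ are affine functions of $x$ and of $y$ respectively, and they stay within $1/4$ of $I$. Taking positive square roots makes the prefix a smooth function of $x$ and the middle a smooth function of $y$. On $\Omega$ we have $I\preceq H_c\preceq(\lambda+6)I$.

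**Lemma B.2.** *On these inputs the first coordinate of $o_n$ equals*

$$
\pi_c(z)=\frac{\nu_c}{\bar w_c^{-1}+\nu_c+f_c(z)}\ \ge\ \frac1{2n+1}, \tag{6}
$$

*where $\nu_c$ does not depend on $z$ and $1/n\le\nu_c\le1+|q'|^2/\lambda$.*

*Proof.* Split the features into the intercept and address, and the payload. The paired signs cancel the cross terms for $j<n$. Hence

$$
\Gamma=\mathrm{diag}(N_c,H_c)+\bar w_c\phi_n\phi_n^\top,\qquad\phi_n=((1,0,0,0),e),
$$

where the positive definite $4\times4$ block $N_c$ does not depend on $z$. Put $\nu_c=(N_c^{-1})_{00}$. The Sherman–Morrison formula applied to $\bar w_c\phi_n^\top\Gamma^{-1}e_0$ gives the equality in (6).

Writing $k_j'$ for the addresses, we have

$$
\frac1{\nu_c}=\min_{a\in\mathbb R^3}\Big\{\sum_{j<n}w_j\big(1+a^\top(k_j'-q')\big)^2+\lambda|a|^2\Big\}.
$$

Taking $a=0$ gives $1/\nu_c\le n$. Keeping only one middle token in the sum gives $1/\nu_c\ge\lambda/(\lambda+|q'|^2)$. Finally, $0<f_c\le1$ implies $\pi_c\ge\nu_c/(\nu_c+2)\ge1/(2n+1)$. ∎

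### B.3 Proof of Theorem 2.1

Suppose a network with $Lm\le d^2/200$ and $S\le nd/200$ outputs $\pi_c(z)$ for all $z\in\Omega$ and all $c$.

We first remove branching. For each $z$, record the choices made at positions before $n$, which are the same for all $c$. Record also the $K$ lists of choices made at position $n$. There are countably many possible records. By the Baire category theorem, the set of points with some one record is dense in a ball.

Freeze these choices. The resulting network is smooth on an open set containing those points. By continuity, it outputs $\pi_c$ for all $c$ on a nonempty open set.

Solving (6) for $f_c$ and applying Lemma B.1 with $J=2D$ gives a protocol with $F_c=f_c$ on that set. It satisfies

$$
\frac{\dim\mathcal U_2}{K}\le\frac{2dS}{n}+\frac{12d^2m^2}{n}\,Lm\le\frac{3d^2}{200}. \tag{7}
$$

For $d\ge64$ we have

$$
Lm+D+1+\frac{3d^2}{100}\le\frac{7d^2}{200}+d-2<\frac{(d-3)^2}{16}. \tag{8}
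$$

Together, (7) and (8) contradict Lemma A.4 with $\mu=1/2$. ∎

## C Appendix: Proof of Theorem 2.2

Use the inputs of Appendix B.2, with $z$ uniform in $\Omega$ and $c$ uniform in $\{1,\dots,K\}$, independently. Their entries have magnitude at most $n^3$. Implied constants below depend only on $\gamma$. Note that $L\le d^2\le n$.

The *degree* of a rational function is the larger of the degrees of its numerator and denominator. We will bound the quantity $M$ in Assumption A.2 in terms of degrees.

### C.1 A Rational Surrogate

We replace activations by rational functions, as Telgarsky (2017) does for ReLU networks. We use the theorem of Newman (1964): for $k\ge5$, an even rational function of degree $O(k)$ approximates $|t|$ on $[-1,1]$ within $3e^{-\sqrt k}$.

**Lemma C.1.** *There is an $(L,m)$-protocol on $\Omega$ satisfying (7) whose advice and messages are rational of degree $n^{O(L)}$. Its outputs $\tilde\pi_c$ are within $2^{-n^3}$ of the first output coordinate of the network, and none vanishes identically.*

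*Proof.* Let $\delta=2^{-n^{C_1}}$. On the relevant ranges, each non-rational gate has a rational approximation of error $\delta$ and degree $n^{O(1)}$:

- For $\exp$ and $\mathrm{erf}$, use Taylor polynomials.
- For ReLU, write it as $(t+|t|)/2$ and rescale Newman's function.
- For square roots, use that Newman's function is rational in $t^2$.

Make these replacements inside the maps of (2). Also replace the matrix square roots defining $X_b$ and $Y$ by truncated binomial series with error $\delta$. This preserves $L$, $m$, $S$ and the input layout of Lemma B.1, so (7) holds.

The whole computation has $n^{O(1)}$ gates. Each original gate is $2^{n^{O(1)}}$-Lipschitz within distance $2^{-n^{O(1)}}$ of its true argument, with exponents independent of $C_1$. For matrix inversion this follows from the assumed bound on the computed inverse. Induction over the gates bounds the total error by $2^{n^{O(1)}}\delta$. This is below $2^{-n^3-1}$ for large $C_1$. Adding a small constant ensures that no output vanishes identically.

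Each layer consists of $O(1)$ stages: a level of gates applied in parallel, the sums over positions, or the recurrence. The whole recurrence is a polynomial of degree at most $n$ in the entries of the $P_i$ and $b_i$. So each stage has $n^{O(1)}$ outputs of degree $n^{O(1)}$, and still has degree $n^{O(1)}$ over a common denominator. Composing $O(L)$ stages gives degree $n^{O(L)}$. The same bound holds for the partial sums that form the advice and the messages. ∎

### C.2 Derivatives at a Random Point

**Lemma C.2.** *Let $g$ be rational of degree at most $\Delta$, and let $\partial_l$ be a coordinate derivative. For $b,M_0>0$ and $z$ uniform in $\Omega$,*

$$
\Pr\big(|g|\le b\ \text{ and }\ |\partial_lg|>M_0b\big)\le\frac{4D\Delta}{M_0}.
$$

*Proof.* On almost every coordinate line, $g$ is constant or takes each value at most $\Delta$ times. A change of variables gives $\int|\partial_lg|\,\mathbf 1\{|g|\le b\}\le2b\Delta$ along that line. The side of the cube is $1/(2D)$. Apply Fubini's theorem and Markov's inequality. ∎

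### C.3 Proof of Theorem 2.2

Change the last message of the surrogate protocol to

$$
F_c=\nu_c/\tilde\pi_c-\nu_c-\bar w_c^{-1}.
$$

This defines a protocol on an open subset of $\Omega$ of full measure. Almost every point is regular, because all generators are rational.

Each $\mathcal A_t$ and $\mathcal B_t$ has a fixed set of $n^{O(1)}$ generators that is a basis almost everywhere. If $X$ is the matrix of this basis, the projector is $X(X^\top X)^{-1}X^\top$. By Cramer's rule, the entries of $G_t^x$, $G_t^y$ and $E_\delta(G)$ are rational of degree $n^{O(L)}$, uniformly in $\delta$.

For numbers $\theta,\varepsilon>0$ to be chosen, apply Lemma C.2, for every $c$ and every coordinate derivative, to:

- each entry of each matrix $E_{\theta^j}(G)$ in Assumption A.2(iii), with $b=1$;
- $F_c-f_c$, with $b=\varepsilon$;
- each first partial derivative of $F_c-f_c$, with $b=M_0\varepsilon$.

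There are $n^{O(1)}$ events. Neither their number nor the degree bound depends on $\theta$ or $\varepsilon$. We can therefore fix $M_0=n^{O(L)}$ first, so that with probability at least $2/3$ the point is regular and none of the events occurs. Call such a point *good*.

Passing from entries to operator norms gives $M=n^{O(1)}M_0^2=n^{O(L)}$ with two properties at every good point. Assumption A.2(iii) holds for every $c$, and

$$
|F_c-f_c|\le\varepsilon\quad\Longrightarrow\quad\|\partial_x\partial_y(F_c-f_c)\|\le M\varepsilon. \tag{9}
$$

Now set $\kappa=\lambda+6$, $\theta=1/(8M\kappa)$ and $\varepsilon=\theta^{4L+7}$. Then $\varepsilon\ge n^{-O(L^2)}$ and $M\varepsilon<\theta^{4L+6}$.

At a good point, (7) and Markov's inequality show that at least half of the indices $c$ have $\mathrm{tr}(\Pi_{\mathcal U_2}\Pi_c)\le3d^2/100$. By (8), Assumption A.2 holds for these indices. Lemma A.3 and (9) then force $|F_c-f_c|>\varepsilon$. This happens with probability at least $1/3$ over $(z,c)$.

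Take such a pair. If $|\tilde\pi_c-\pi_c|>\pi_c/2$, then (6) shows that this error is at least $1/(4n+2)$. Otherwise Lemma B.2 gives

$$
\varepsilon<|F_c-f_c|\le\frac{2\nu_c}{\pi_c^2}\,|\tilde\pi_c-\pi_c|\le n^{O(1)}|\tilde\pi_c-\pi_c|.
$$

In both cases $|\tilde\pi_c-\pi_c|\ge n^{-O(L^2)}$. Since $L\le n$, the surrogate error $2^{-n^3}$ is less than half of this bound once $d$, and hence $n$, is large enough in terms of $\gamma$. The original network therefore has error at least $n^{-CL^2}$. ∎

## D Appendix: Proof of Theorem 2.3

Let $d_0=\lfloor(d-3)/p\rfloor$, $D=d_0^p$ and $\mathbb S=(\mathrm{Sym}_{d_0})^{\otimes p}\subseteq\mathrm{Sym}_D$.

**Lemma D.1.** *Assumption A.1 holds with $\mu=2^{-p}$.*

*Proof.* Identify $uv^\top$ with $u\otimes v$. For $I\subseteq\{1,\dots,p\}$, let $P_I$ exchange the tensor factors indexed by $I$ between the two copies of $\mathbb R^D$. Then $\Pi_{\mathbb S}=2^{-p}\sum_IP_I$.

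Reshape $u,v$ into matrices $U,V$ whose rows are indexed by the factors in $I$. Then

$$
\langle u\otimes v,P_I(u\otimes v)\rangle=\mathrm{tr}(UU^\top VV^\top)\ge0.
$$

The term $I=\varnothing$ equals $|u|^2|v|^2$. ∎

**The Inputs.** A key now consists of an address in $\mathbb R^3$, then $p$ payload groups in $\mathbb R^{d_0}$, then zeros. Rank-one matrices span $\mathrm{Sym}_{d_0}$. So $\mathbb S$ has a basis of matrices $\psi_l\psi_l^\top$ with $\psi_l=\psi_{l1}\otimes\dots\otimes\psi_{lp}$.

Encode a matrix $X=\sum_l\chi_l\psi_l\psi_l^\top$, with all $\chi_l>0$, by the $J=2^p\dim\mathbb S$ payloads

$$
(\pm\sqrt{\chi_l}\,\psi_{l1},\ \pm\psi_{l2},\ \dots,\ \pm\psi_{lp}),
$$

using all choices of signs. Put $K=\lfloor(n-1)/J\rfloor-1$. Encode $X_1,\dots,X_K$ in the prefix and $Y$ in the middle. Use the addresses, queries and zero padding of Appendix B.2. The last key has address $q'$ and payload $(te_1,\dots,te_1)$, for a constant $t>0$ chosen below.

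The first coordinate of $v_j$ is $\mathbf 1\{j=n\}$. The second is the product of the first coordinates of the $p$ payload groups of $k_j$. The others are zero. Set $e=e_1^{\otimes p}$ and

$$
A_c=\lambda I+2^p\sum_bW_{cb}X_b,\qquad B=2^pY.
$$

Since $W$ is invertible, $(x,y)$ ranges over an open subset of $\mathbb S^K\times\mathbb S$. The prefix depends smoothly on $x$, and the middle depends smoothly on $y$.

**The Output.** Call a monomial *multilinear* if it is a product of exactly one variable from each payload group. Every other monomial of degree at most $p$ has even degree in some group. Summing over signs therefore cancels its cross moment with every multilinear monomial, over the tokens $j<n$. The multilinear block contributed by these tokens and by $\Lambda$ is $H_c=A_c+B$.

Let $\rho=\Gamma^{-1}e_0$, and let $\rho''$ be its multilinear part. The first output coordinate is $o^{(1)}=\bar w_c\phi_n^\top\rho$. The multilinear rows of $\Gamma\rho=e_0$ read

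$$
H_c\rho''+t^po^{(1)}e=0.
$$

The second output coordinate is the entry of $(\Gamma-\Lambda)\rho$ indexed by the multilinear monomial corresponding to $e$. Hence

$$
o^{(2)}=-\lambda e^\top\rho''=\lambda t^p\,o^{(1)}f_c.
$$

Fix a base point. At $t=0$ we have $\phi_n=e_0$, so $o^{(1)}=\bar w_c(\Gamma^{-1})_{00}>0$. By continuity, there is $t>0$ such that $o^{(1)}>0$ for all $c$ on a neighborhood $\Omega$ of the base point. There, $f_c=o^{(2)}/(\lambda t^po^{(1)})$ is a smooth function of the output.

**Proof of Theorem 2.3.** Suppose $Lm\le d^{2p}/C_p$ and $S\le n/C_p$. Freeze the branches as in Appendix B.3 and apply Lemma B.1. This gives a protocol with $F_c=f_c$ for all $c$ on a nonempty open set.

We have $D=\Theta_p(d^p)$ and $J=O_p(d^{2p})$. For large $C_p$ we also have $K\ge n/(2J)$. Therefore

$$
Lm+D+1+\frac{\dim\mathcal U_2}{K}\le Lm+D+1+\frac{2JS}{n}+\frac{6J^2m^2}{n}\,Lm=O_p\!\left(\frac{d^{2p}}{C_p}\right).
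$$

For large $C_p$ this is below $2^{-p}D^2/8$, which contradicts Lemmas A.4 and D.1. ∎
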